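\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\la}{\lambda}
\newcommand{\pt}{\partial_t}
\newcommand{\px}{\partial_x}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Uniqueness, sharp stability and exact boundary controllability for linearly degenerate conservation laws with crossing eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study small BV solutions of linearly degenerate hyperbolic systems of conservation laws on an interval, without assuming constant multiplicity. The eigenvalues are nonzero, they and the associated projections are smooth, and at most two eigenvalues meet. We prove that the mixed problem has a unique small weak solution, and that this solution depends on the data in a H\"older continuous way in $L^1$, with exponent $1/2$. The exponent is optimal for \emph{every} such system whose crossing is transversal and quadratically coupled. Thus the $L^1$ Lipschitz dependence of the strictly hyperbolic theory is lost. Nevertheless, the three local exact boundary controllability theorems of Li and Yu remain true, with the same rank conditions and control times. An example shows that they can fail when three eigenvalues meet.
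\end{abstract}

\section{Introduction}

We consider the $n\times n$ system
\begin{equation}\label{sys}
\pt H(u)+\px G(u)=0,\qquad 0<t<T,\quad 0<x<L,
\end{equation}
where $H,G$ are smooth on a small ball $B_r(0)\subset\R^n$ and vanish at $0$. Li and Yu \cite{LY} proved local exact boundary controllability in BV when all fields are linearly degenerate and the eigenvalues have constant multiplicity. We ask what remains if two eigenvalues may cross. Does a boundary control still determine the state? How sensitively? Can it still reach every small BV state?

\subsection{Preliminary assumptions and definitions}

Our hypotheses are the following.

\medskip
\noindent\textbf{(A1)} $DH$ is invertible and $(DH)^{-1}DG=\sum_{i=1}^q\la_i(u)P_i(u)$. Here the $\la_i$ are smooth real functions, and the $P_i$ are smooth nonzero projections with $\sum P_i=I$ and $P_iP_j=0$ for $i\ne j$. We write $E_i(u)$ for the range of $P_i(u)$.

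\noindent\textbf{(A2)} No three of the numbers $\la_i(0)$ are equal. If $\dim E_i\ge2$, then $\la_i$ differs from the other eigenvalues on a dense subset of $B_r(0)$.

\noindent\textbf{(A3)} $\la_i(0)\neq0$ for all $i$. We write $E^\pm$ for the sum of the $E_i(0)$ with $\pm\la_i(0)>0$, and $m=\dim E^-$.

\noindent\textbf{(A4)} Every field is linearly degenerate: $D\la_i$ vanishes on $E_i$.

\noindent\textbf{(A5)} The boundary functions $b_1,b_2$ are smooth and vanish at $0$, and $Db_1(0):E^+\to\R^{n-m}$ and $Db_2(0):E^-\to\R^m$ are isomorphisms.

\medskip
Constant multiplicity is the case in which the $\la_i(0)$ are distinct. If $i\ne j$ and $\la_i(0)=\la_j(0)$, we call $i$ and $j$ \emph{partners}. Several pairs of partners are allowed, and the difference of their speeds may change sign. No convex entropy is assumed.

The mixed problem consists of \eqref{sys} and
\begin{equation}\label{ibvp}
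u(0,x)=\bar u(x),\qquad b_1(u(t,0+))=g_1(t),\qquad b_2(u(t,L-))=g_2(t).
\end{equation}
For a function of one variable put $\|\varphi\|_*=\sup|\varphi|+\operatorname{Tot.Var.}\varphi$. The \emph{size} of the data is
\[
\Lambda=\|\bar u\|_*+\|g_1\|_*+\|g_2\|_*.
\]

\begin{definition}\label{def}
A \emph{solution} of \eqref{sys}--\eqref{ibvp} is a function $u\in C([0,T];L^1(0,L))$ with values in $B_r(0)$ and $\sup_t\|u(t)\|_*<\infty$, which satisfies \eqref{sys} in distributions and \eqref{ibvp} almost everywhere.
\end{definition}

\subsection{Previous studies and main results}

The constructive method for the boundary control of classical solutions is due to Li and Rao; see \cite{Li}. It was carried over to BV solutions of linearly degenerate systems in \cite{LY}. Recently Zhuo, Liu and Huang \cite{ZLH} showed that, for strictly hyperbolic systems with nonzero speeds whose fields are genuinely nonlinear or linearly degenerate, local exact transfer between small BV states is possible precisely when all fields are linearly degenerate. Both \cite{LY} and \cite{ZLH} rely on $L^1$ Lipschitz dependence on the data.

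That dependence goes back to Bressan \cite{B88} for linearly degenerate systems, and \cite{B00} gives the general strictly hyperbolic theory. Uniqueness of small BV solutions without extra regularity assumptions is due to Bressan and De Lellis \cite{BD}. Global classical solutions under constant multiplicity are studied in \cite{Wang}. For linearly degenerate systems of diagonal form or of rich type, see \cite{LP,PY}. I know of no earlier uniqueness, stability or BV controllability theorem for general linearly degenerate systems with crossing eigenvalues.

For two sets of data define
\[
d=\sup_x\Big|\int_0^x\big(H(\bar u)-H(\hat{\bar u})\big)dy\Big|+\sum_{k=1,2}\sup_t\Big|\int_0^t(g_k-\hat g_k)\,ds\Big|.
\]
Note that $d$ is bounded by a constant times the $L^1$ distance of the data.

\begin{theorem}[\bf Uniqueness and stability]\label{t:wp}
Assume (A1)--(A5). For each $T>0$ there are $\delta,\delta',C>0$, with $C\delta\le\delta'$, such that the following holds. If $\Lambda\le\delta$, then \eqref{sys}--\eqref{ibvp} has exactly one solution with $\sup_t\|u(t)\|_*\le\delta'$. It satisfies $\sup_t\|u(t)\|_*\le C\Lambda$, and it satisfies every entropy inequality of the system with equality. For two such solutions,
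\begin{equation}\label{stab}
\sup_{t,x}\Big|\int_0^x\big(H(u)-H(\hat u)\big)(t,y)\,dy\Big|\le Cd,\qquad
\sup_t\|u(t)-\hat u(t)\|_{L^1}\le Cd^{1/2}.
\end{equation}
\end{theorem}

To state the next result, take $H(u)$ as the unknown, so that \eqref{sys} reads $u_t+f(u)_x=0$. We say that the crossing of the partners $j,k$ is \emph{transversal} if $D(\la_j-\la_k)(0)\ne0$. We say that it is \emph{coupled} if $D^2f(0)(X,Y)\ne0$ for some $X\in E_j(0)$ and $Y\in E_k(0)$.

\begin{theorem}[\bf Optimality of the exponent]\label{t:sharp}
Assume (A1)--(A5), and let some crossing be transversal and coupled. For all $T,\delta>0$ there are $c>0$, $t_*\in(0,T]$ and smooth solutions $u_\nu,\hat u_\nu$, with data of size at most $\delta$ and the same boundary data, such that
\[
0<\|u_\nu(0)-\hat u_\nu(0)\|_{L^1}\to0,\qquad
\|u_\nu(t_*)-\hat u_\nu(t_*)\|_{L^1}\ge c\,\|u_\nu(0)-\hat u_\nu(0)\|_{L^1}^{1/2}.
\]
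\end{theorem}

Let $T_\pm=\max\{L/|\la_i(0)|:\pm\la_i(0)>0\}$, with $\max\emptyset=0$.

\begin{theorem}[\bf Exact boundary controllability]\label{t:ctrl}
Assume (A1)--(A5), and consider one of the following situations.
\begin{enumerate}[(i)]
\item \emph{Two-sided control.} $T>\max\{T_-,T_+\}$, and no boundary datum is prescribed.
\item \emph{One-sided control.} $T>T_-+T_+$, $Db_1(0)$ maps $E^-$ onto $\R^{n-m}$, and $g_1$ is prescribed.
\item \emph{Two-sided control with fewer controls.} $T>T_-+T_+$ and $n-m\le m$. The map $\tilde b_2$ formed by the first $n-m$ components of $b_2$ has $D\tilde b_2(0)$ invertible on $E^+$, and these components of $g_2$ are prescribed.
\end{enumerate}
Suppose that $\bar u$, a target $u_1$ and the prescribed data have $\|\cdot\|_*$-norms at most $\varepsilon$, with $\varepsilon$ sufficiently small. Then the remaining boundary data can be chosen, with norms at most $C(T)\varepsilon$, so that the solution of Theorem \ref{t:wp} satisfies $u(T)=u_1$.
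\end{theorem}

\begin{proposition}[\bf Triple crossings]\label{p:triple}
There is a $4\times4$ system satisfying (A1), (A3) and (A4), with all $\dim E_i=1$ and three eigenvalues equal at $0$, that has the following property. For every $T>0$ there are $\bar u$ with $\|\bar u\|_*$ arbitrarily small for which no solution exists, whatever the boundary data.
\end{proposition}

\begin{remark}
An example is a Chaplygin gas with pressure $p=s-1/\rho$, driven by a potential $\phi$ that travels with constant speed $\vartheta$, $0<|\vartheta|<1$:
\[
\rho_t+(\rho v)_x=0,\quad(\rho v)_t+(\rho v^2+p+\phi)_x=0,\quad(\rho s)_t+(\rho sv)_x=0,\quad\phi_t+\vartheta\phi_x=0.
\]
Near $(\rho,v,s,\phi)=(1,\vartheta,0,0)$ the eigenvalues are $v\pm1/\rho$, $v$ and $\vartheta$. They are linearly degenerate and have a smooth basis of eigenvectors. The last two cross transversally. At the equilibrium their eigenvectors are tangent to the hyperplane $\rho v=\vartheta\rho$, on which the only nonlinear term of the flux is $p=(S-1)/\rho$, with $S=\rho s$. Their $(\rho,S)$-components are $(1,-1)$ and $(1,0)$, and $D^2p$ takes the value $-1$ on this pair. So the crossing is coupled, and the exact stability exponent is $1/2$.
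\end{remark}

\subsection{Main ideas of proof and structure of paper}

Two partner waves can pass through each other infinitely often. In conservation form, however, the waves they emit have strength proportional to the difference of their speeds. This permits a variation bound by a functional of Bony's type \cite{Bony}, which is closely related to Serre's compensated integrability \cite{Serre}.

The main difficulty is stability. The linearized equation does not gain the extra factor, and by Theorem \ref{t:sharp} no uniform $L^1$ estimate for it can be expected. We estimate the primitive of the perturbation instead. The coupling between partners is not absolutely integrable along characteristics, but we show that it acts boundedly on a tensor product of two algebras of functions (Lemma \ref{l:alg}). Uniqueness then follows from an error formula in the manner of \cite{B00,BD}, used here in the uniform norm of primitives.

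Section \ref{s:semi} proves Theorem \ref{t:wp}. Section \ref{s:ctrl} proves Theorem \ref{t:ctrl} by the construction of \cite{Li,LY}. Section \ref{s:sharp} proves Theorem \ref{t:sharp} and Proposition \ref{p:triple}.

\section{Semi-global solutions}\label{s:semi}

In this section $H(u)=u$, $G=f$, $A=Df$ and $\Omega=[0,T]\times[0,L]$. We shrink $r$ when necessary. In particular, eigenvalues that are not partners are uniformly separated. Constants $C$ depend on the system, $L$, $b_1$ and $b_2$, and constants $C(T)$ also on $T$.

\subsection{Preliminaries}

Write $\nabla_XY=DY\cdot X$ and $[X,Y]=\nabla_XY-\nabla_YX$.

\begin{lemma}\label{l:str}
\begin{enumerate}[(a)]
\item Each $E_i$ is involutive. Along a curve tangent to $E_i$, both $\la_i$ and $f(u)-\la_iu$ are constant.
\item For $j\ne k$ there is a smooth $1$-form $\gamma_{jk}$ such that $D\la_j\cdot Y=(\la_k-\la_j)\gamma_{jk}(Y)$ for $Y\in E_k$.
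\item Let $j,k$ be partners and $l\notin\{j,k\}$, and let $X,Y,W$ be sections of $E_j,E_k,E_l$. Then
\[
P_l[X,Y]=\frac{\la_j-\la_k}{\la_k-\la_l}P_l\nabla_YX,\qquad
P_j\nabla_YW=\frac{\la_k-\la_j}{\la_l-\la_j}P_j\nabla_WY.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For any $j,k$ and sections $X,Y$ of $E_j,E_k$, differentiate $AY=\la_kY$ along $X$ and $AX=\la_jX$ along $Y$. This gives
\begin{equation}\label{sym}
D^2f(X,Y)=(X\la_k)Y+(\la_k-A)\nabla_XY=(Y\la_j)X+(\la_j-A)\nabla_YX.
\end{equation}
For $j=k$, (A4) yields $(\la_j-A)[X,Y]=0$. If $\dim E_j\ge2$, then $[X,Y]\in E_j$ on a dense set by (A2), hence everywhere. If $\dim E_j=1$, involutivity is automatic. The rest of (a) follows from (A4).

For $j\neq k$, applying $P_j$ gives $(Y\la_j)X=(\la_k-\la_j)P_j\nabla_XY$, which proves (b). Applying $P_l$ gives the first identity in (c). The second is obtained by applying $P_j$ to \eqref{sym} for the pair $Y,W$.
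\end{proof}

Choose smooth maps $a_i:B_r(0)\to\R^{\dim E_i}$ such that $Da_i$ is injective on $E_i$ and, if $i$ has a partner $j$, vanishes on $E_j$. This is possible by Frobenius' theorem. Put $\omega_i=Da_iP_i$. We claim that
\begin{equation}\label{dom}
|d\omega_i(X,Y)|\le C|\la_j-\la_k|\,|X|\,|Y|\qquad(X\in E_j,\ Y\in E_k,\ j\ne k).
\end{equation}
Only partners $j,k$ need to be considered. If $i\notin\{j,k\}$, then $d\omega_i(X,Y)=-Da_iP_i[X,Y]$, and Lemma \ref{l:str}(c) applies. If $i\in\{j,k\}$, then $\omega_i=da_i-\sum_{l\notin\{j,k\}}Da_iP_l$, and the same argument applies to each term of the sum.

For a smooth solution $u$ set
\begin{gather*}
p_i=P_i(u)u_x,\qquad w_i=Da_i(u)p_i,\qquad\D_i=\pt+\la_i(u)\px,\\
Q=\sum_{j<k}(\la_j-\la_k)^2|w_j||w_k|,\qquad J_i=\sum_k(\la_i-\la_k)^2|w_k|.
\end{gather*}
The vector $p_i$ is a smooth matrix function of $u$ times $w_i$, and $\D_iu=\sum_k(\la_i-\la_k)p_k$. Since $\pt\omega_i(u_x)-\px\omega_i(u_t)=d\omega_i(u_t,u_x)$, we obtain from \eqref{dom}
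\begin{equation}\label{w}
\pt w_i+\px(\la_iw_i)=S_i:=\sum_{j<k}(\la_k-\la_j)\,d\omega_i(p_j,p_k),\qquad|S_i|\le CQ.
\end{equation}
Consequently, using also Lemma \ref{l:str}(b),
\begin{equation}\label{absw}
\big|\pt|w_i|+\px(\la_i|w_i|)\big|\le CQ\quad\text{a.e.},\qquad|\D_i\la_i|\le CJ_i.
\end{equation}
At the end where $b_k(u)=g_k$ is imposed, differentiation and (A5) give
\begin{equation}\label{refl}
\sum_{\rm incoming}|w_i|\le C\Big(\sum_{\rm outgoing}|w_i|+|g_k'|\Big).
\end{equation}

\subsection{Estimates for smooth solutions}

Let $u$ be a smooth solution on $\Omega$, and put
\[
N=\sup|u|+\sup_t\int_0^L|u_x|\,dx+\sup_x\int_0^T|u_t|\,dt.
\]
In the next three lemmas $N$ is assumed smaller than a constant independent of $T$. Integrals along characteristics are taken with respect to $t$.

\begin{lemma}\label{l:tv}
For every $i$-characteristic $\gamma$,
\[
\iint_\Omega Q\le CN^2,\qquad\int_\gamma J_i\le CN,\qquad N\le C(T)(\Lambda+N^2).
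\]
\end{lemma}

\begin{proof}
Put $\rho=\sum|w_i|$, $\mu=\sum\la_i|w_i|$ and $\pi=\sum\la_i^2|w_i|$. Then
\[
Q=\rho\pi-\mu^2,\qquad J_i=\la_i^2\rho-2\la_i\mu+\pi,\qquad Q\le\rho J_i,\qquad\sum_i|w_i|J_i=2Q.
\]
By \eqref{absw}, $\rho_t+\mu_x=s_0$ and $\mu_t+\pi_x=s_1$ with $|s_0|+|s_1|\le CQ$. Let $R=\int_0^x\rho\,dy$ and $e=\mu(t,0)+\int_0^xs_0\,dy$, so that $R_t=e-\mu$. Then
\[
\frac d{dt}\int_0^LR\mu\,dx=\int_0^L(Q+e\mu+Rs_1)\,dx-(R\pi)(t,L).
\]
Integration gives $\iint Q\le CN^2+CN\iint Q$, which proves the first estimate.

Along $x=\gamma(t)$ we have
\[
\frac d{dt}\int_0^\gamma(\gamma'\rho-\mu)\,dx=J_i+\gamma''R+\gamma'e-\pi(t,0)-\int_0^\gamma s_1\,dx.
\]
Since $|\gamma''|\le CJ_i$ and $R\le CN$, the term $\gamma''R$ can be absorbed. The second estimate follows.

Finally, let $\theta_i(x)$ be affine, equal to $1$ at the end where the family $i$ enters, and equal to a large constant at the other end. By \eqref{absw} and \eqref{refl}, for some $c>0$,
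\[
\frac d{dt}\sum_i\int\theta_i|w_i|\,dx+c|u_t(t,0)|\le C\int(\rho+Q)\,dx+C(|g_1'|+|g_2'|).
\]
Gronwall's lemma bounds $\sup_t\int|u_x|\,dx$ and $\int|u_t(t,0)|\,dt$ by $C(T)(\Lambda+N^2)$. Each $\la_i$ has a fixed sign, so integrating \eqref{absw} over $[0,T]\times[0,x]$ gives the same bound for $\int|u_t(t,x)|\,dt$. The bound for $\sup|u|$ follows.
\end{proof}

Each maximal $i$-characteristic has an \emph{entry point}, on $t=0$ or on the side where the family $i$ is incoming. Let $\mathcal B_i$ be the algebra of continuous complex functions $\varphi$ on $\Omega$ for which $\D_i\varphi$ is continuous. Its norm is
\[
\|\varphi\|_i=\sup|\varphi|+\sup_\gamma\int_\gamma|\D_i\varphi|,
\]
where $\gamma$ runs over the $i$-characteristics. For partners $i,j$ define
\[
\tn F=\inf\Big\{\sum_{\nu=1}^\infty\|\varphi_\nu\|_i\|\psi_\nu\|_j:\ F=\sum_{\nu=1}^\infty\varphi_\nu\psi_\nu,\ \ \varphi_\nu\in\mathcal B_i,\ \psi_\nu\in\mathcal B_j\Big\}.
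\]
This norm is submultiplicative and symmetric in $i,j$. It dominates $\sup|F|$, and it is dominated by $\|F\|_i$ and by $\|F\|_j$. For vectors and matrices we sum over the entries.

\begin{lemma}\label{l:alg}
Let $i,j$ be partners.
\begin{enumerate}[(a)]
\item For every smooth function $g$, we have $\tn{g(u)}\le C_g$, with $C_g$ independent of $u$.
\item Suppose that $Y\in\mathcal B_i$ vanishes at the entry points and that
$\D_iY=(\la_i-\la_j)Fw_j+h$, with $F$ and $h$ continuous. Then
\[
\tn Y\le CN\tn F+C\sup_\gamma\int_\gamma|h|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $y$ be a complete system of first integrals of $E_j$. Then $(y,a_j)$ are coordinates near $0$. In $\D_i[y(u)]$ and $\D_j[a_j(u)]$ only the $p_k$ with $k\notin\{i,j\}$ occur. These two derivatives are therefore $O(J_i)$ and $O(J_j)$. By Lemma \ref{l:tv},
\[
\|e^{\mathrm i\xi\cdot y(u)}\|_i\le1+CN|\xi|,\qquad\|e^{\mathrm i\eta\cdot a_j(u)}\|_j\le1+CN|\eta|.
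\]
Extend $g$ to a smooth periodic function of $(y,a_j)$. Its Fourier coefficients decay rapidly, and (a) follows.

(b) Let $w$ be a component of $w_j$, and let $S$ be the corresponding component of $S_j$. Take $\varphi\in\mathcal B_i$ and $\psi\in\mathcal B_j$. We estimate the primitive of $(\la_i-\la_j)\varphi\psi w$ along the $i$-characteristics.

\emph{Step 1.} Let $\Psi$ be the primitive of $|\D_j\psi|$ along the $j$-characteristics, vanishing at their entry points. Then $0\le\Psi\le\|\psi\|_j$ and
\[
\pt(\Psi|w_j|)+\px(\la_j\Psi|w_j|)=|w_j||\D_j\psi|+\Psi\,O(Q).
\]
Integration over $\Omega$ gives $\iint|w_j||\D_j\psi|\le CN\|\psi\|_j$.

\emph{Step 2.} Put $\Phi(t,x)=\int_0^x\psi w\,dy$. By \eqref{w},
\[
\D_j\Phi=\mathcal R:=(\la_j\psi w)(t,0)+\int_0^x(w\,\D_j\psi+\psi S)\,dy.
\]
Step 1 and Lemma \ref{l:tv} give $\int_0^T\sup_x|\mathcal R|\,dt\le CN\|\psi\|_j$. In particular $\|\Phi\|_j\le CN\|\psi\|_j$.

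\emph{Step 3.} Since $\D_i\Phi=\mathcal R+(\la_i-\la_j)\psi w$, we have
\[
\D_i(\varphi\Phi)=(\la_i-\la_j)\varphi\psi w+\varphi\mathcal R+\Phi\,\D_i\varphi.
\]
Let $\Theta$ solve $\D_i\Theta=\varphi\mathcal R+\Phi\,\D_i\varphi$, with the same entry values as $\varphi\Phi$. Then $\|\Theta\|_i\le CN\|\varphi\|_i\|\psi\|_j$. The required primitive is $\varphi\Phi-\Theta$, and
\[
\tn{\varphi\Phi-\Theta}\le CN\|\varphi\|_i\|\psi\|_j.
\]
Now sum over a representation of $F$, which converges uniformly. The primitive of $h$ contributes at most $2\sup_\gamma\int_\gamma|h|$ in the norm $\|\cdot\|_i$. This proves (b).
\end{proof}

Write $x_1=0$ and $x_2=L$ for the two ends.

\begin{lemma}\label{l:lin}
We have
\[
\sup|u_x|\le C(T)\big(\sup|\bar u'|+\sup|g_1'|+\sup|g_2'|\big).
\]
Moreover, let $Z$ be a smooth solution of $Z_t+A(u)Z_x=0$, and put $\kappa_k(t)=\int_0^t(Db_k(u)Z_x)(s,x_k)\,ds$. Then
\[
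\sup|Z|\le C(T)\big(\sup|Z(0,\cdot)|+\sup|\kappa_1|+\sup|\kappa_2|\big).
\]
\end{lemma}

\begin{proof}
Put $Z_i=P_i(u)Z$. Below, $j$ is the partner of $i$. If $i$ has no partner, the terms containing $j$ are absent and Lemma \ref{l:tv} suffices.

\emph{Step 1.} We have $\D_iw_i=-w_i\px\la_i+S_i$, where $|S_i|\le C\rho J_i$ and
\[
\px\la_i=(\la_j-\la_i)\gamma_{ij}(p_j)+O(J_i).
\]
By Lemma \ref{l:alg}, the integral of $\px\la_i$ over any arc of an $i$-characteristic is $O(N)$. Hence, for points $P,P'$ of the same $i$-characteristic,
\begin{equation}\label{wchar}
|w_i(P)|\le C|w_i(P')|+CN\sup\rho.
\end{equation}

\emph{Step 2.} Since $P_i\D_iZ=0$, we have $\D_iZ_i=\sum_k(\la_i-\la_k)(\nabla_{p_k}P_i)Z$. For a section $W$ of $E_l$ with $l\notin\{i,j\}$, Lemma \ref{l:str}(c) gives
\[
(\nabla_{p_j}P_i)W=-P_i\nabla_{p_j}W=O(|\la_i-\la_j||w_j||W|).
\]
Therefore
\[
\D_iZ_i=(\la_i-\la_j)(\nabla_{p_j}P_i)(Z_i+Z_j)+O(J_i|Z|).
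\]
Let $Z_i^*$ be constant along the $i$-characteristics, with the same entry values as $Z_i$. Then $\|Z_i^*\|_i\le C\sup|Z|$. Lemma \ref{l:alg} yields
\[
\tn{Z_i-Z_i^*}\le CN\big(\sup|Z|+\tn{Z_i-Z_i^*}+\tn{Z_j-Z_j^*}\big).
\]
The same holds with $i$ and $j$ exchanged, and both norms are finite. Adding and absorbing, we get
\begin{equation}\label{zchar}
|Z_i(P)-Z_i(P')|\le CN\sup|Z|
\end{equation}
for $P,P'$ on the same $i$-characteristic.

\emph{Step 3.} Let $M(t)$ be the supremum of $|Z|$ on $[0,t]\times[0,L]$, and fix $\tau<L/\max|\la_i|$. Let $t_0\le t_1\le t_0+\tau$. We use \eqref{zchar} on $[0,t_1]\times[0,L]$.

A characteristic that leaves through a side during $[t_0,t_1]$ meets the line $t=t_0$. So the outgoing components of $Z$ on the sides are bounded by $CM(t_0)+CNM(t_1)$.

At $x=x_k$ put $B=Db_k(u)A(u)^{-1}$. Then $(BZ)_t=-\kappa_k'+B_tZ$ and $\int|B_t|\,dt\le CN$. By (A5), $B$ is invertible on the sum of the incoming spaces. So the incoming components are bounded by $C(M(t_0)+\sup|\kappa_k|)+CNM(t_1)$. Using \eqref{zchar} once more,
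\[
M(t_1)\le C\big(M(t_0)+\sup|\kappa_1|+\sup|\kappa_2|\big)+CNM(t_1).
\]
Absorbing the last term and iterating proves the estimate for $Z$. The same argument, with \eqref{wchar} and \eqref{refl}, proves the estimate for $u_x$.
\end{proof}

We now use the classical local theory \cite{LiYu85}, which needs (A1), (A3) and (A5) but no separation of the eigenvalues. Extend a smooth $\bar u$ smoothly beyond $[0,L]$, and let $\tilde u$ be the local solution of the Cauchy problem. Smooth data are \emph{compatible} if $g_k-b_k(\tilde u(\cdot,x_k))$ vanishes to infinite order at $t=0$, for $k=1,2$. This holds for data that vanish near the corners, and for the data of any smooth solution.

Compatible data generate a unique local smooth solution, with the usual domains of determinacy. It continues as long as $u$ stays in a compact subset of $B_r(0)$ and $u_x$ stays bounded. It depends smoothly on parameters in the data. (Higher derivatives and derivatives in parameters solve linear problems of the same type.)

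A \emph{potential} of a solution $u$ is a Lipschitz function $U$ with $U_x=u$ and $U_t=-f(u)$. Put $K=1+2\max|\la_i|$.

\begin{proposition}\label{p:smooth}
For each $T$ there is $\delta_0>0$ such that smooth compatible data with $\Lambda\le\delta_0$ generate a smooth solution on $\Omega$, with $N\le C(T)\Lambda$. Let $U,\hat U$ be potentials of two such solutions, and let $I=[x-Kt,x+Kt]\cap[0,L]$. Then
\begin{equation}\label{loc}
|U-\hat U|(t,x)\le C(T)\Big(\sup_I|U-\hat U|(0,\cdot)+\sum_{k:\,x_k\in I}\ \sup_{s\le t}\Big|\int_0^s(g_k-\hat g_k)\Big|\Big).
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{l:tv} and continuity in time give $N\le C(T)\Lambda$ on the interval of existence. Lemma \ref{l:lin} then excludes blow-up.

To prove \eqref{loc}, join the data by a path. For $0\le\theta\le1$ put $U^\theta(0,\cdot)=(1-\theta)U(0,\cdot)+\theta\hat U(0,\cdot)$. Let $\tilde u^\theta$ be the local Cauchy solution with the corresponding interpolated datum, and put $\beta_k^\theta=b_k(\tilde u^\theta(\cdot,x_k))$. Take a cutoff $\chi$ equal to $1$ near $0$, and set
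\[
g_k^\theta=(1-\theta)g_k+\theta\hat g_k+\chi(t/\eta)\big(\beta_k^\theta-(1-\theta)\beta_k^0-\theta\beta_k^1\big).
\]
These data are compatible and join the given ones. For small $\eta$ their size is at most $C\delta_0$. After decreasing $\delta_0$, they generate smooth solutions with potentials $U^\theta$. The function $Z=\partial_\theta U^\theta$ satisfies
\[
Z_t+A(u^\theta)Z_x=0,\qquad Z(0,\cdot)=(\hat U-U)(0,\cdot),\qquad\kappa_k(t)=\int_0^t(\hat g_k-g_k)+O(\eta).
\]

For $t>0$ choose a smooth $\zeta:[0,L]\to[0,1]$ that vanishes outside $I$, equals $1$ within distance $Kt/2$ of $x$, and is constant near each end. The linear mixed problem with data $\zeta Z(0,\cdot)$ and $\zeta(x_k)\kappa_k$ is compatible. (It is a standard mixed problem for $Z_x$.) By finite propagation speed, its solution equals $Z$ at $(t,x)$. Apply Lemma \ref{l:lin} to it on $[0,t]$, integrate in $\theta$, and let $\eta\to0$.
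\end{proof}

\subsection{Solutions as limits of smooth solutions---proof of Theorem \ref{t:wp}}

Fix $\delta_1$ so small that a smooth solution with $N\le\delta_1$ has data of size at most $\delta_0$, at every starting time. A \emph{limit solution} on $[t_0,T]$ is a limit in $C([t_0,T];L^1)$ of smooth solutions with $N\le\delta_1$.

Such smooth solutions are uniformly Lipschitz as maps $x\mapsto u(\cdot,x)\in L^1(t_0,T)$, by (A3). Hence their boundary traces converge in $L^1$. It follows that a limit solution solves the mixed problem with the limiting data, and that \eqref{loc} holds for any two limit solutions. Entropy equalities also pass to the limit.

Given small BV data, approximate them in $L^1$ by smooth data that vanish near the corners and have size at most $C\Lambda$. By \eqref{loc}, the potentials normalized by $U(0,0)=0$ converge uniformly. An integration by parts gives, at each time,
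\begin{equation}\label{interp}
\|u-\hat u\|_{L^2}^2\le C\sup|U-\hat U|\ \|u-\hat u\|_*.
\end{equation}
So the solutions converge to a limit solution with $\sup_t\|u(t)\|_*\le C(T)\Lambda$. The estimates \eqref{stab} follow from \eqref{loc} and \eqref{interp}. It remains to prove uniqueness in the class of Definition \ref{def}.

\begin{lemma}\label{l:jump}
Let $u^\pm$ be small and satisfy $f(u^+)-f(u^-)=s(u^+-u^-)$. Then the jump from $u^-$ to $u^+$ travelling with speed $s$ is a limit solution. If $u^+\ne u^-$, then $|s|\le\max|\la_i|$.
\end{lemma}

\begin{proof}
By the inverse function theorem there are states $u^-=u_0,u_1,\dots,u_q=u^+$, where $u_{i-1}$ and $u_i$ are joined by a curve tangent to $E_i$ of length $O(|u^+-u^-|)$. By Lemma \ref{l:str}(a),
\[
\sum_i(\la_i(u_i)-s)(u_i-u_{i-1})=0.
\]
The vector $u_i-u_{i-1}$ makes a small angle with $E_i(0)$, so those that are nonzero are linearly independent. Thus $\la_i(u_i)=s$ whenever $u_i\ne u_{i-1}$.

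Hence $f(u)-su$ is constant along the concatenated path. Give this path a smooth parametrization $c:\R\to\R^n$ that is constant outside a compact interval. The functions $c(\nu(x-x_0-st))$ are smooth solutions with small $N$, and they converge to the jump as $\nu\to\infty$.
\end{proof}

\begin{proposition}\label{p:err}
There is $\delta'>0$ with the following property. Let $V$ be Lipschitz on $\Omega$, and put $v=V_x$. Suppose that $\sup_t\|v(t)\|_*\le\delta'$, and that the boundary values of $b_k(v)$ equal $g_k$ a.e., with $\|g_k\|_*\le\delta'$. Assume one of the following:
\begin{enumerate}[(a)]
\item $V$ is smooth and $|V_t+f(v)|\le\eta$;
\item $V_t+f(v)=0$ a.e., in which case we put $\eta=0$.
\end{enumerate}
Let $U$ be the potential of the limit solution with the same data and $U(0,\cdot)=V(0,\cdot)$. Then $|U-V|\le C(T)\eta$ on $\Omega$.
\end{proposition}

\begin{proof}
Let $U^t$ be the potential of the limit solution that starts at time $t$ from $V(t,\cdot)$, with boundary data $g_k$. Put
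\[
e_t(h)=\sup_x|V-U^t|(t+h,x).
\]
Clearly $e_t(h)=O(h)$, uniformly in $t$. By \eqref{loc}, $|U^{t+h}-U^t|(\tau,x)\le C(T)e_t(h)$ for $t+h\le\tau$. So $t\mapsto U^t(\tau,x)$ is Lipschitz on $[0,\tau]$, and it joins $U(\tau,x)$ to $V(\tau,x)$. It therefore suffices to prove
\begin{equation}\label{dini}
\limsup_{h\downarrow0}e_t(h)/h\le\eta\qquad\text{for a.e. }t.
\end{equation}

In case (a), use \eqref{loc} to compare $U^t$ with the potential of the constant solution $v(t,x)$. This gives $U^t(t+h,x)=V(t,x)-hf(v(t,x))+O(h^2)$, and \eqref{dini} follows.

In case (b), $v$ is a BV function of $(t,x)$, and $|D_tv|\le C|D_xv|$. Let $\mu_s$ be the variation measure of $v(s,\cdot)$ on $(0,L)$. By the slicing theorem \cite[Theorem 3.108]{AFP} and Lebesgue's differentiation theorem, almost every $t$ has the following properties.
\begin{enumerate}[(1)]
\item Each $g_k$ is continuous at $t$, and the boundary conditions hold at $t$.
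\item If $x_0$ is a jump point of $v(t,\cdot)$, then $(t,x_0)$ is an approximate jump point of $v$, with the same one-sided values and a finite speed.
\item $h^{-1}\int_t^{t+h}\mu_s(J)\,ds\to\mu_t(J)$ for every open interval $J\subset(0,L)$ whose endpoints are rational multiples of $L$.
\end{enumerate}
Fix such a $t$, and take any $h_\nu\downarrow0$ and $y_\nu\to x_0\in[0,L]$. Put
\[
B_\nu=\{(s,y)\in\Omega:\ t\le s\le t+h_\nu,\ |y-y_\nu|\le Kh_\nu\}.
\]
We claim that, along a subsequence, $V$ differs on $B_\nu$ by $o(h_\nu)$ from a potential of a constant state or of a jump as in Lemma \ref{l:jump}.

Suppose first that $x_0$ is a jump point and $|y_\nu-x_0|=O(h_\nu)$. By (2), the blow-ups of $v$ at $(t,x_0)$ converge in $L^1_{\rm loc}$ to a travelling jump. It is a weak solution, so it satisfies the Rankine--Hugoniot relation. The rescaled potentials converge locally uniformly, which proves the claim.

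In the remaining cases we show that $|Dv|(B_\nu)=o(h_\nu)$. If $x_0$ is an endpoint or a continuity point, this follows from (3) by shrinking $J$. Suppose that $x_0$ is a jump point and $|y_\nu-x_0|/h_\nu\to\infty$. The box of the same dimensions around $x_0$ is then disjoint from $B_\nu$. By (2) and lower semicontinuity, its $|D_xv|$-mass is at least $h_\nu(\mu_t(\{x_0\})-o(1))$. So for $J\ni x_0$, (3) gives
\[
\limsup|D_xv|(B_\nu)/h_\nu\le\mu_t(J\setminus\{x_0\}),
\]
and the right side is arbitrarily small.

By Poincar\'e's inequality, the rescalings of $v$ on $B_\nu$ converge in $L^1$ to a constant $c$, along a subsequence. The rescaled potentials converge uniformly. Looking at the bottom of the box shows that $c$ is a one-sided limit of $v(t,\cdot)$ at $x_0$. This proves the claim. If $x_0=x_k$, then also $b_k(c)=g_k(t)$.

Now use \eqref{loc} to compare $U^t$ with the potential given by the claim. The initial term is $o(h_\nu)$. The boundary term, if present, is $o(h_\nu)$ by (1). Hence $|V-U^t|(t+h_\nu,y_\nu)=o(h_\nu)$ along the subsequence. Since the sequences were arbitrary, \eqref{dini} follows.
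\end{proof}

Case (b) shows that every solution with $\sup_t\|u(t)\|_*\le\delta'$ and small data is the limit solution. Taking $\delta$ small enough completes the proof of Theorem \ref{t:wp}.\qed

\section{Local exact boundary controllability}\label{s:ctrl}

Hypotheses (A1)--(A4) are preserved by reversing $t$ or $x$. They are also preserved by exchanging $t$ and $x$, because
\[
(DG)^{-1}DH=\sum_i\la_i^{-1}P_i.
\]
So Proposition \ref{p:smooth} applies to forward, backward, leftward and rightward problems. We denote by $\Pi^\pm$ the projections of the splitting $\R^n=E^+\oplus E^-$.

Theorem \ref{t:ctrl} reduces to the following lemma.

\begin{lemma}\label{l:ctrl}
In the situations of Theorem \ref{t:ctrl}, suppose also that the given functions are smooth, that $\bar u$ and $u_1$ vanish near $0$, $L/2$ and $L$, and that the prescribed boundary data vanish near $0$ and $T$. Then \eqref{sys} has a smooth solution on $\Omega$ with $N\le C(T)\varepsilon$ that takes the initial value $\bar u$, the final value $u_1$ and the prescribed boundary data.
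\end{lemma}

Indeed, approximate the given BV functions in $L^1$ by functions as in the lemma, with norms $O(\varepsilon)$. Let $u^\nu$ be the resulting solutions. Their boundary values $b_k(u^\nu(\cdot,x_k))$ have norms at most $C(T)\varepsilon$. By Helly's theorem, a subsequence of them converges in $L^1$ to some $g_k$, with the prescribed components. By \eqref{stab}, the $u^\nu$ converge in $C([0,T];L^1)$ to the solution with data $(\bar u,g_1,g_2)$. Its final value is $u_1$.

\subsection{Two-sided control---proof of Lemma \ref{l:ctrl} in case (i)}

Choose $T_1$ with $\frac12\max\{T_-,T_+\}<T_1<T/2$.

\emph{Step 1.} Solve the forward problem from $\bar u$, with $\Pi^+u=0$ at $x=0$ and $\Pi^-u=0$ at $x=L$. Solve the backward problem from $u_1$, with these two conditions exchanged. Call the solutions $u_f$ and $u_b$. Both are defined on $\Omega$.

\emph{Step 2.} Let $\chi$ be smooth, equal to $1$ on $[0,T_1]$ and to $0$ on $[T-T_1,T]$. Put
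\[
a(t)=\chi(t)u_f(t,L/2)+(1-\chi(t))u_b(t,L/2).
\]
Then $\|a\|_*\le C(T)\varepsilon$, and $a$ vanishes near $0$ and $T$. Starting from $u=a$ on $x=L/2$, solve the rightward problem with
\begin{equation}\label{side}
\Pi^+u=\Pi^+\bar u\ \text{ on }t=0,\qquad\Pi^-u=\Pi^-u_1\ \text{ on }t=T.
\end{equation}
Solve the leftward problem with $\Pi^+$ and $\Pi^-$ exchanged. The line $x=L/2$ is non-characteristic, so the two pieces form a smooth solution $u$, with $N\le C(T)\varepsilon$.

\emph{Step 3.} For small $\varepsilon$, all characteristics satisfy $|dt/dx|<2T_1/L$. Hence the triangle with vertices $(t,x)=(0,L/2)$, $(T_1,L/2)$, $(0,L)$ is a domain of determinacy for the rightward problem. There $u$ and $u_f$ have the same data, so they coincide. The same holds on the left, and therefore $u(0)=\bar u$. Comparison with $u_b$ gives $u(T)=u_1$.\qed

\subsection{One-sided control and fewer controls---proof of Lemma \ref{l:ctrl} in cases (ii) and (iii)}

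In case (iii) reverse $x$, and define $E^\pm$ and $T_\pm$ for the reversed system. In both cases we must then satisfy a condition $\beta(u(t,0))=g(t)$, where $D\beta(0)$ is surjective on each of $E^+$ and $E^-$. Choose $T_1>T_-$ and $T_2>T_+$ with $T_1+T_2<T$.

\emph{Step 1.} By adding linear components, complete $\beta$ to a boundary function that satisfies (A5) at $x=0$ for the forward problem. Do the same for the backward problem. Give zero data to the added components, and use the conditions of the previous subsection at $x=L$. We obtain solutions $u_f$ and $u_b$ on $\Omega$, starting from $\bar u$ and $u_1$. Both satisfy $\beta(u(t,0))=g(t)$.

\emph{Step 2.} Complete $\beta$ to a chart $\Gamma$ with $\Gamma(0)=0$. Let $\chi=1$ on $[0,T_1]$ and $\chi=0$ on $[T-T_2,T]$, and put
\[
a(t)=\Gamma^{-1}\big(\chi\,\Gamma(u_f(t,0))+(1-\chi)\,\Gamma(u_b(t,0))\big).
\]
Then $\beta(a)=g$, $\|a\|_*\le C(T)\varepsilon$, and $a$ vanishes near $0$ and $T$. Solve the rightward problem from $u=a$ on $x=0$, with the conditions \eqref{side}.

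\emph{Step 3.} Since $T_1>T_-$, the triangle with vertices $(0,0)$, $(T_1,0)$, $(0,L)$ is a domain of determinacy, and $u=u_f$ on it. Since $T_2>T_+$, we have $u=u_b$ on the triangle with vertices $(T,0)$, $(T-T_2,0)$, $(T,L)$. So $u(0)=\bar u$ and $u(T)=u_1$.\qed

\section{Sharpness of the results}\label{s:sharp}

\subsection{The exponent $1/2$---proof of Theorem \ref{t:sharp}}

We place two partner waves very close together, in the two possible orders. An oscillating wave of another family is scattered differently by the two arrangements.

Take $H(u)=u$. Let $j,k$ be the partners in the statement, and put $\Delta=\la_j-\la_k$. We compute in the frame centred at $L/2$ and moving with speed $\la_j(0)$. In this frame $\la_j(0)=\la_k(0)=0$. The index $l$ runs over the other families, whose speeds are then nonzero. Put $\Pi=\sum_lP_l$.

\emph{Step 1. The two arrangements.} Extend the vectors $X,Y$ of the coupling condition to sections of $E_j,E_k$ with $Da_jX$ and $Da_kY$ constant. By Lemma \ref{l:str}(b) and (A4), their flows preserve the hypersurface $\{\Delta=0\}$, and on it they preserve $\la_j$ and $\la_k$.

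The bracket $[X,Y]$ is annihilated by $Da_j$ and $Da_k$. On $\{\Delta=0\}$ it lies in $E_j\oplus E_k$, by Lemma \ref{l:str}(c), and so it vanishes there. Thus the maps
\[
\Psi=e^{\sigma Y}\circ e^{\sigma X},\qquad\hat\Psi=e^{\sigma X}\circ e^{\sigma Y}
\]
send $u^-=0$ to the same state $u^+$. Moreover $\ker A(u^\pm)=E_j(u^\pm)\oplus E_k(u^\pm)$.

The form $D\Delta(0)$ is nonzero and vanishes on $E_j(0)\oplus E_k(0)$. So there is $W$ in the range of $\Pi(0)$ with $D\Delta(0)W\ne0$. By \eqref{sym}, $D^2f(X,Y)=-A\nabla_YX$ at $0$; in particular, this nonzero vector lies in the range of $\Pi(0)$. Since $\Psi-\hat\Psi=\sigma^2[X,Y]+O(\sigma^3)$ in $C^1$, Lemma \ref{l:str}(c) gives
\begin{equation}\label{diff}
\Pi(u^+)(D\Psi-D\hat\Psi)(0)W=\sigma^2\,(D\Delta(0)W)\sum_l\frac{P_lD^2f(X,Y)}{\la_l^2}(0)+O(\sigma^3).
\end{equation}
This is nonzero for small $\sigma>0$.

Put $v^-=W$ and $v^+=\Pi(u^+)D\Psi(0)v^-$. Call a component $P_l(u^\pm)v^\pm$ \emph{incoming} if $\pm\la_l<0$, and \emph{outgoing} otherwise. For small $\sigma$ there is a unique $\hat v^-$ in the range of $\Pi(0)$ such that $\hat v^-$ and $\hat v^+=\Pi(u^+)D\hat\Psi(0)\hat v^-$ have the same incoming components as $v^\pm$. Indeed, the linear system to be solved is the identity at $\sigma=0$. By \eqref{diff}, some outgoing component differs. Fix such a small $\sigma$.

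\emph{Step 2. Approximate solutions.} Fix a small $t_*>0$, and a cutoff $\chi_0\in C_c^\infty(0,t_*)$ equal to $1$ on $[t_*/3,2t_*/3]$. For $0<\kappa\le1$ and large $\nu$ put
\[
\alpha=\kappa/\nu,\qquad\ell=\alpha/\nu,\qquad\varphi(t)=\alpha\chi_0(t)\sin\nu t,\qquad w(t)=\varphi(t)v^-.
\]
Then $\varphi=O(\alpha)$, $\varphi'=O(\alpha\nu)$ and $\int_0^t\varphi=O(\ell)$. Note that $\alpha\nu\ell=\alpha^2=\kappa\ell$. Constants may now depend on $\sigma$ and $t_*$, but not on $\kappa$ or $\nu$. Define
\[
\xi_1(t)=-M\ell+\int_0^t\la_j(w)\,ds,\qquad\xi_2(t)=M\ell+\int_0^t\la_k(e^{\sigma X}w)\,ds.
\]
Each integrand is a constant multiple of $\varphi$, plus $O(\alpha^2)$. So both integrals are at most $(M-2)\ell$ in absolute value, for a suitable constant $M$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put
\[
v^{\rm in}=e^{\sigma\chi((x-\xi_2)/\ell)Y}\,e^{\sigma\chi((x-\xi_1)/\ell)X}\,w(t).
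\]
The two layers are disjoint and lie in $|x|\le2M\ell$. By (A4), each moves with exactly its characteristic speed. Only the time dependence of $w$ produces an error, and so
\begin{equation}\label{in}
v^{\rm in}_t+f(v^{\rm in})_x=O(\alpha\nu).
\end{equation}
For $\pm x>0$ put
\[
v^{\rm out}=u^\pm+\sum_l\varphi\big(t-x/\la_l(u^\pm)\big)P_l(u^\pm)v^\pm.
\]
This solves the system linearized at $u^\pm$. Finally let $v=\zeta v^{\rm in}+(1-\zeta)v^{\rm out}$, where $\zeta=\zeta(x/\ell)$ is a cutoff equal to $1$ for $|x|\le2M\ell$ and to $0$ for $|x|\ge3M\ell$.

We claim that
\begin{equation}\label{res}
\int_{-\infty}^x\big(v_t+f(v)_x\big)\,dy=O(\alpha^2).
\end{equation}
In each outer region the integrand is the $x$-derivative of the quadratic Taylor remainder of $f$ at $u^\pm$. This remainder is $O(\alpha^2)$. In the transition zones, the definition of $v^+$ gives
\[
v-u^\pm=O(\alpha),\qquad v-v^{\rm in}\in\ker A(u^\pm)+O(\alpha^2),\qquad(v-v^{\rm in})_t=O(\alpha\nu).
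\]
Hence $f(v)-f(v^{\rm in})=O(\alpha^2)$ there. Together with \eqref{in}, this shows that the region $|x|\le3M\ell$ contributes $O(\alpha\nu\ell+\alpha^2)=O(\alpha^2)$. This proves \eqref{res}.

Construct $\hat v$ in the same way, using $\hat v^\pm$ and exchanging $(j,X)$ with $(k,Y)$. We may use the same $M$.

\emph{Step 3. Exact solutions.} For $0\le t\le t_*$, the norms $\|v(t)\|_*$ and $\|\hat v(t)\|_*$ are at most $C_0\sigma+C\kappa$, with $C_0$ independent of $\sigma$. They are as small as we wish if first $\sigma$ and then $\kappa$ is small. Since $t_*$ is small, in the original frame both functions equal $u^-$ near $x=0$ and $u^+$ near $x=L$.

Let $u_\nu,\hat u_\nu$ be the smooth solutions with initial data $v(0),\hat v(0)$ and constant boundary data $b_1(u^-),b_2(u^+)$. At $t=0$ only incoming components are present in the outer regions. So the initial data agree outside an interval of length $6M\ell$, and
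\begin{equation}\label{init}
\|u_\nu(0)-\hat u_\nu(0)\|_{L^1}\le C\kappa\nu^{-2}.
\end{equation}
By \eqref{res} and Proposition \ref{p:err}(a), the integrals of $(u_\nu-v)(t_*)$ and $(\hat u_\nu-\hat v)(t_*)$ over any interval are $O(\alpha^2)=O(\kappa\ell)$.

Choose an outgoing component for which $e=P_l(u^\pm)(v^\pm-\hat v^\pm)\ne0$. In the corresponding outer region,
\[
P_l(u^\pm)(v-\hat v)(t_*,x)=\varphi\big(t_*-x/\la_l(u^\pm)\big)\,e.
\]
This region contains at least $c\nu$ disjoint half-periods on which $\chi_0=1$. The integral over each has modulus $2|\la_l(u^\pm)||e|\ell$. Fix $\kappa$ so small that the errors $O(\kappa\ell)$ are less than half of this. Summing over the half-periods gives
\[
\|u_\nu(t_*)-\hat u_\nu(t_*)\|_{L^1}\ge c\nu\ell=c\kappa\nu^{-1}.
\]
By uniqueness, the initial data are distinct. Comparison with \eqref{init} proves the theorem.\qed

\subsection{Three eigenvalues---proof of Proposition \ref{p:triple}}

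Let $u=(c,\alpha,\beta,z)$ and $F=(c^2-c)z+c\alpha\beta$. Put
\[
H=(c,\,(1-c)\alpha,\,\beta,\,z-F),\qquad G=(-c,\,(1+c)\alpha,\,\beta,\,z+F).
\]
The eigenvalues are $-1$ and $(1+\mu)/(1-\mu)$ with $\mu=c,\ 0,\ c^2-c$. The corresponding eigenvectors are
\[
\partial_c,\qquad\partial_\alpha+\frac\beta{2-c}\partial_z,\qquad\partial_\beta+\frac\alpha{1-c}\partial_z,\qquad\partial_z.
\]
So (A1), (A3) and (A4) hold, and three eigenvalues meet on $c=0$. In the coordinates given by $t=\tau-y$ and $x=L/2+\tau+y$, the system reads
\begin{equation}\label{tri}
c_y=0,\qquad\alpha_\tau+(c\alpha)_y=0,\qquad\beta_\tau=0,\qquad z_\tau+F_y=0.
\end{equation}

Take $\sigma>0$ small and $0<h\ll\sigma\min\{T,L\}$. Put $\tau_0=h/\sigma$ and $\tau_{k+1}=\tau_k+\frac{5h}{4\sigma}2^{-k}$, and let $\tau_\infty$ be the limit. Let $c(\tau)=(-1)^k\sigma2^{-k}$ on $(\tau_k,\tau_{k+1})$, and $c=0$ elsewhere. Define $\xi$ by $\xi'=c$ and $\xi(\tau_0)=-h$. Then $\xi(\tau_k)=(-1)^{k+1}4^{-k}h$, so $\xi$ has exactly one zero $s_k$ in each interval $(\tau_k,\tau_{k+1})$. On $t=0$ take the data
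\[
c=c(\tau),\qquad\alpha=\sigma\mathbf 1_{\{y>\xi(\tau)\}},\qquad\beta=\sigma\mathbf 1_{\{y>0\}},\qquad z=0.
\]
Their norm is $O(\sigma)$.

Suppose that a solution exists. Consider the triangle of determinacy over $(0,L)$. There the first equation of \eqref{tri} determines $c$. The others are then successively linear transport equations whose speeds depend only on $\tau$, so their bounded solutions are unique. Hence $\alpha$ and $\beta$ are given by the formulas above, and
\[
z_\tau+(c^2-c)z_y=-\sigma^2c(\tau)\,\delta_{y=\max(\xi(\tau),0)}.
\]
Put $\eta=y-\int_{\tau_0}^\tau(c^2-c)$ and $\zeta(\tau)=\max(\xi(\tau),0)-\int_{\tau_0}^\tau(c^2-c)$. For $\tau>\tau_\infty$, the function $z$ depends only on $\eta$. It is the density of the image of the measure $-\sigma^2c\,d\tau$ under $\zeta$.

On $(\tau_0,\tau_\infty)$ the ratio $\theta=c/\zeta'$ equals $1/(1-c)$ where $\xi<0$, and $1/(2-c)$ where $\xi>0$. Set $\theta=0$ before $\tau_0$. Away from the single accumulation point $\zeta(\tau_\infty)$,
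\[
\partial_\eta z=-\sigma^2\sum_{s\in\{\tau_k,\,s_k:\ k\ge0\}}\big(\theta(s+)-\theta(s-)\big)\,\delta_{\zeta(s)}.
\]
The jumps of $\theta$ at the points $\tau_k$ are summable. Each jump at a point $s_k$ has modulus at least $1/3$. The positions $\zeta(s_k)=h-\int_{\tau_0}^{s_k}c^2$ are strictly decreasing, so these jumps do not cancel one another.

Thus $z(t,\cdot)$ has infinite total variation for an interval of times of order $h/\sigma$. By the choice of $h$, this happens before $T$ and inside the triangle of determinacy. This contradicts Definition \ref{def}.\qed

\end{document}
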